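# How Many Samples Span a Reachable Set? A Sharp Exponent for Convex Hulls of Lipschitz Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based reachability analysis evaluates a map at many inputs and returns the padded convex hull of the outputs. We ask how many of these outputs the hull depends on. For Lipschitz maps from $\mathbb R^p$ to $\mathbb R^n$, we prove that $O(\epsilon^{-\kappa})$ outputs span the hull of the reachable set up to an error $\epsilon$, where
$$\kappa=\sum_{i=1}^{n-1}2^{-\lceil i/p\rceil},$$
and that this order is optimal for all $p\geq1$ and $n\geq2$. For a rectifiable curve in $\mathbb R^3$, the exponent is $3/4$. Whenever $p<n-1$, our bound improves on both the covering bound $\epsilon^{-p}$ and the Bronshtein–Ivanov bound $\epsilon^{-(n-1)/2}$ by a power of $\epsilon$. It follows from a multiscale inequality for arbitrary compact sets, and a greedy algorithm achieves it. The same exponent determines the worst-case sample complexity of the $\epsilon$-RandUP estimator. It is the polynomial rate when the sampling distribution may depend on the map, and it gives the exact leading constant when it may not.

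**Keywords:** reachability analysis, convex hull, polytope approximation, sample complexity.

## 1. Introduction

A reachable set is the image $\mathcal Y=f(\mathcal X)\subset\mathbb R^n$ of a set of inputs $\mathcal X\subset\mathbb R^p$ under a map $f$, such as a flow or a neural network. The $\epsilon$-RandUP algorithm of Lew et al. (2022) encloses $\mathcal Y$ in the $\epsilon$-padded convex hull of $M$ random outputs. Its guarantee for Lipschitz maps asks for a sample in every ball of a fine cover. Yet a convex hull ignores most of its points, so most of these balls should not matter.

In this work, we ask how many do: *how many outputs of a Lipschitz map are needed to span the convex hull of its image up to an error $\epsilon$?* Two bounds are available. Covering the inputs gives $O(\epsilon^{-p})$, and the theorem of Bronshtein and Ivanov (1975) gives $O(\epsilon^{-(n-1)/2})$. One might expect the smaller one to be sharp, but this fails whenever $p<n-1$. The correct exponent is

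$$\kappa(p,n):=\sum_{i=1}^{n-1}2^{-\lceil i/p\rceil}=\underbrace{\tfrac12+\dots+\tfrac12}_{p}+\underbrace{\tfrac14+\dots+\tfrac14}_{p}+\cdots\quad(n-1\text{ terms in total}).\tag{1}$$

Our contributions are the following.

1. We bound the number of points needed to span the hull of any compact set by a product of its covering numbers at the scales $\epsilon^{1/2},\epsilon^{3/4},\epsilon^{7/8},\dots$. The two known bounds are the extreme cases of this inequality.
2. We deduce that $O(\epsilon^{-\kappa(p,n)})$ outputs suffice for Lipschitz maps, and we construct maps that match this bound up to a constant factor.
3. We determine the worst-case sample complexity of $\epsilon$-RandUP under the best sampling distribution. If this distribution must serve all Lipschitz maps and $p\le n$, the convex hull asymptotically needs exactly the fraction $\kappa(p,n)/p$ of the samples that a union of balls needs.

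## 2. Related work

The convex hull of sampled outputs was proposed for reachability analysis by Lew and Pavone (2020). Lew et al. (2022) added the padding and proved a finite-sample guarantee, building on Dümbgen and Walther (1996). Smoothness gives sharper results. Lew et al. (2023) obtain second-order error bounds for smooth submersions, and exact asymptotics are known for smooth convex bodies (see Prochno et al., 2024). These results do not cover maps that are only Lipschitz. Liu et al. (2026a,b) prove minimax bounds for estimating the reachable set itself, which match up to logarithms and a dimensional factor. They do not address what is saved by estimating only its hull.

The approximation of convex bodies by polytopes is classical, see Hoehner (2025) for a survey. A body of unit diameter is $\epsilon$-close to a polytope with $O(\epsilon^{-(n-1)/2})$ facets (Dudley, 1974) or vertices (Bronshtein and Ivanov, 1975). Refinements account for surface area, elongation and volume (Arya et al., 2012; Bonnet, 2018; Arya and Mount, 2023), but they keep the exponent $(n-1)/2$ for a fixed full-dimensional body. Closest in spirit to our question, Schneider and Wieacker (1981) relate the approximation exponent of a body to the Hausdorff dimension of a set of its boundary points, and Kamenev (2000) studies this exponent for nonsmooth planar bodies. For Lipschitz images, we know of no earlier exponent below $\min(p,(n-1)/2)$.

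Our proof borrows several ideas. Separating points by moving them along their normals is the device of Bronshtein and Ivanov, and is a form of the parametrization of Minty (1962). The pairing of primal and dual regions by polarity appears in Arya et al. (2012) and Naszódi et al. (2020). Normalizing sublevel sets by ellipsoids is standard for the Monge–Ampère equation (Caffarelli, 1990). The greedy rule is that of the estimate refinement method (see Kamenev, 1992). The new step is to build cells that stay disjoint for *every* displacement length, and to combine the resulting packing inequalities across scales.

## 3. Problem definition

Throughout, $p\geq1$ and $n\geq2$. We write $\mathrm H(A)$ for the convex hull, $\oplus$ for the Minkowski sum, $B(x,r)$ for the closed ball, $d_H$ for the Hausdorff distance, $\lambda$ for the Lebesgue measure, and $\omega_p$ for the volume of the unit ball of $\mathbb R^p$. Compact sets are nonempty. The support function of a compact set $A$ is $h_A(u)=\max_{y\in A}\langle u,y\rangle$. Its covering number $D(A,r)$ is the least number of balls of radius $r$, centered in $A$, that cover $A$. Subscripts on constants list the parameters they depend on.

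Let $\mathcal X\subset\mathbb R^p$ be compact, let $f:\mathbb R^p\to\mathbb R^n$ be continuous, and set $\mathcal Y=f(\mathcal X)$. The $\epsilon$-RandUP algorithm draws $M$ independent inputs from a distribution $\mathbb P_{\mathcal X}$ on $\mathcal X$, computes their images $y_1,\dots,y_M$, and forms
$$\hat{\mathcal Y}^M=\mathrm H(\{y_i\}_{i=1}^M),\qquad \hat{\mathcal Y}^M_\epsilon=\hat{\mathcal Y}^M\oplus B(0,\epsilon).$$
It succeeds if $\mathcal Y\subseteq\hat{\mathcal Y}_\epsilon^M$, or equivalently if $d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))\leq\epsilon$.

We study the *spanning number* of a compact set $A\subset\mathbb R^n$,
$$V(A,\epsilon):=\min\{|F|:\ F\subseteq A,\ d_H(\mathrm H(F),\mathrm H(A))\leq\epsilon\}.$$
Thus $V(\mathcal Y,\epsilon)$ is the size of the smallest sample on which $\epsilon$-RandUP succeeds. Clearly, $V(A,\epsilon)\leq D(A,\epsilon)$.

## 4. Geometric analysis

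We first bound the spanning number of an arbitrary compact set. We then specialize to Lipschitz maps and show that the bound is sharp.

### 4.1 General compact sets

A simple way to span $\mathrm H(A)$ is to find a direction in which the current hull falls short by more than $\epsilon$, add the farthest point of $A$ in that direction, and repeat. Accordingly, we call $z_1,\dots,z_K\in A$ an *$\epsilon$-greedy sequence* if there are unit vectors $u_1,\dots,u_K$ such that, for every $j$,
$$\langle u_j,z_j\rangle=h_A(u_j)\qquad\text{and}\qquad\langle u_j,z_j-z_i\rangle>\epsilon\quad\text{for all }i<j.\tag{2}$$
If such a sequence cannot be extended, its hull is $\epsilon$-close to $\mathrm H(A)$.

**Theorem 1 (Multiscale Bound).** *Let $A\subset\mathbb R^n$ be compact with diameter at most $1$, let $\epsilon\in(0,1]$, and let $q\geq0$ be an integer. The length of every $\epsilon$-greedy sequence in $A$, and hence $V(A,\epsilon)$, is at most*
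$$C_n\,\epsilon^{-(n-1)/2^{q+1}}\prod_{j=1}^q D\big(A,\epsilon^{1-2^{-j}}\big)^{2^{j-1-q}}.$$

*Proof.* See Appendix B.1. To each point we attach an ellipsoid of directions in which it is nearly extreme. For each $r>0$, these ellipsoids and their polars produce disjoint cells within distance $O(r)$ of a projection of $A$. A cell can be small at one scale, but not at all the scales $r=\epsilon^{1-2^{-j}}$ at once. Hölder's inequality turns this into a count. ∎

The case $q=0$ is the Bronshtein–Ivanov theorem. Since $C_n$ does not depend on $q$, letting $q\to\infty$ recovers the covering bound up to a constant. The first intermediate case is
$$V(A,\epsilon)\leq C_n\,\epsilon^{-(n-1)/4}\,D(A,\sqrt\epsilon)^{1/2}.$$

### 4.2 Lipschitz reachability maps

**Assumption 1.** *The map $f$ is $L$-Lipschitz on $\mathcal X$ for some $L>0$.*

**Theorem 2 (Sharp Exponent).**

*(a) Let $\mathcal Z\subseteq\mathcal X$ be compact with diameter at most $R$. Suppose that $D(\mathcal Z,r)\leq C_0(R/r)^k$ for all $r\in(0,R]$, where $k\geq1$ is an integer. Under Assumption 1, for all $\epsilon\in(0,LR]$,*
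$$V(f(\mathcal Z),\epsilon)\leq C_nC_0\,(LR/\epsilon)^{\kappa(k,n)},$$
*and the same bound holds for the length of every $\epsilon$-greedy sequence in $f(\mathcal Z)$. One can always take $k=p$ and $C_0=3^p$.*

*(b) Suppose that $\mathcal X$ contains a cube of side $s$. For all $\epsilon\in(0,c_{p,n}Ls]$, there is an $L$-Lipschitz map $f$ such that every polytope within Hausdorff distance $\epsilon$ of $\mathrm H(\mathcal Y)$ has at least $c_{p,n}(Ls/\epsilon)^{\kappa(p,n)}$ vertices, where $c_{p,n}>0$.*

*(c) If $\mathcal X$ has nonempty interior, there is a single $L$-Lipschitz map $f$ such that*
$$\lim_{\epsilon\to0}\frac{\log V(\mathcal Y,\epsilon)}{\log(1/\epsilon)}=\kappa(p,n).$$

*Proof.* See Appendix B.2. Part (a) is Theorem 1 with $q=\lfloor(n-1)/k\rfloor$. For (b) and (c), we map the inputs onto anisotropic grids on paraboloids. ∎

For a curve in $\mathbb R^3$, the extremal grid has $\epsilon^{-1/2}$ rows of $\epsilon^{-1/4}$ points. The rows are $\epsilon^{1/2}$ apart, and neighbors within a row are $\epsilon^{3/4}$ apart, so a zigzag of bounded length visits all $\epsilon^{-3/4}$ points. The paraboloid bends just enough along the rows to make every point necessary.

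## 5. Finite-sample analysis

We now show that the spanning number governs the statistical behavior of $\epsilon$-RandUP. Section 5.1 gives a general guarantee, and Section 5.2 shows that it is optimal in the worst case.

### 5.1 A general guarantee

**Assumption 2.** *Given $\epsilon>0$ and $\theta\in(0,1)$, there are a compact set $\mathcal Z\subseteq\mathcal X$ with $\mathrm H(f(\mathcal Z))=\mathrm H(\mathcal Y)$ and a constant $\Lambda>0$ such that $\mathbb P_{\mathcal X}(B(x,(1-\theta)\epsilon/L))\geq\Lambda$ for all $x\in\mathcal Z$.*

The hull condition always holds for $\mathcal Z=\mathcal X$. It holds for $\mathcal Z=\partial\mathcal X$ if $\partial\mathcal Y\subseteq f(\partial\mathcal X)$, as Lew et al. (2022) assume.

**Theorem 3 (Finite-Sample Guarantee).** *Under Assumptions 1 and 2,*
$$\mathbb P(\mathcal Y\subseteq\hat{\mathcal Y}^M_\epsilon)\geq1-V(f(\mathcal Z),\theta\epsilon)\,(1-\Lambda)^M.$$

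*Proof.* Let $F\subseteq f(\mathcal Z)$ attain $V(f(\mathcal Z),\theta\epsilon)$, and choose a preimage in $\mathcal Z$ for each of its points. With probability at least $1-|F|(1-\Lambda)^M$, each preimage is within $(1-\theta)\epsilon/L$ of a sampled input. The convex set $\hat{\mathcal Y}^M_{(1-\theta)\epsilon}$ then contains $F$. Hence $\mathcal Y\subseteq\mathrm H(F)\oplus B(0,\theta\epsilon)\subseteq\hat{\mathcal Y}^M_\epsilon$. ∎

Taking $\mathcal Z=\partial\mathcal X$ and $\theta=1/2$, and bounding $V(f(\partial\mathcal X),\epsilon/2)$ by $D(\partial\mathcal X,\epsilon/(2L))$, recovers Theorem 2 of Lew et al. (2022). For a convex body $\mathcal X$ with $p\ge2$, their prefactor has order $\epsilon^{-(p-1)}$. Theorem 2(a) reduces it to $O(\epsilon^{-\kappa(p-1,n)})$.

### 5.2 Worst-case analysis: the best sampling distribution

**Assumption 3.** *The input set satisfies $\lambda(\mathcal X)>0$ and $\lambda(\partial\mathcal X)=0$.*

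This covers balls, boxes and their finite unions. Let $M_{\rm hull}(f,\mathbb P_{\mathcal X})$ be the least $M$ for which $\mathcal Y\subseteq\hat{\mathcal Y}_\epsilon^M$ with probability at least $1-\delta$, or $\infty$ if there is none. Define $M_{\rm balls}$ in the same way for the estimator $\bigcup_iB(y_i,\epsilon)$ of Devroye and Wise (1980).

**Theorem 4 (Sample Complexity).** *Fix $L$, $n$ and a set $\mathcal X$ satisfying Assumption 3. Write $\kappa=\kappa(p,n)$, and let $f$ range over all $L$-Lipschitz maps. As $\epsilon\to0$, the following hold uniformly in $\delta\in(0,1/2]$.*

*(a) If the distribution may depend on the map,*
$$\sup_f\inf_{\mathbb P_{\mathcal X}}M_{\rm hull}=\Theta\Big(\epsilon^{-\kappa}\log\frac1{\epsilon\delta}\Big).$$

*(b) If the distribution must serve all maps,*
$$\inf_{\mathbb P_{\mathcal X}}\sup_fM_{\rm hull}=(1+o(1))\,\frac{\lambda(\mathcal X)L^p}{\omega_p\,\epsilon^p}\Big(\kappa\log\frac1\epsilon+\log\frac1\delta\Big).$$

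*(c) If $p\leq n$, the formula in (b) holds for $M_{\rm balls}$ with $p$ in place of $\kappa$.*

*Proof.* See Appendix B.3. The upper bounds for the hull combine Theorems 2 and 3. For the lower bounds, we place a spike on each point of the extremal grid, so that the algorithm must sample each of about $\epsilon^{-\kappa}$ disjoint balls. ∎

### 5.3 Insights: what the convex hull saves

- **Additional outputs matter less and less.** Each of the first $p$ terms of (1) is $1/2$, and each further block of $p$ terms contributes half as much as the previous block. The exponent tends to $p$ as $n\to\infty$ and never reaches it.
- **Knowledge of the map is worth a power of $\epsilon$.** A tailored distribution reduces the worst-case sample size by a factor of order $\epsilon^{-(p-\kappa)}$. Part (a) also shows that no choice of distribution can do better.
- **Without such knowledge, the hull saves a constant factor.** For fixed $\delta$ and $p\leq n$, the ratio between (b) and (c) tends to $\kappa/p$, which is $(n-1)/(2n)$ when $p=n$. A larger gain requires more structure, such as the inclusion $\partial\mathcal Y\subseteq f(\partial\mathcal X)$.

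## 6. Applications

### 6.1 Verification of neural networks

The lower bound of Theorem 2(b) is attained by ReLU networks with one hidden layer, see the remark in Appendix B.2. A better exponent for such networks therefore requires information beyond the Lipschitz constant, such as a bound on the width.

### 6.2 Pruning for robust control

Theorem 2(a) applies when $\mathcal Z$ is the finite set of sampled inputs. The greedy rule is then easy to run, since projecting each output onto the current hull either reveals a violated direction or shows that there is none. Whatever the value of $M$, it keeps a set $F$ of $O(\epsilon^{-\kappa(p,n)})$ outputs. Whenever $\epsilon$-RandUP succeeds, $\mathcal Y\subseteq\mathrm H(F)\oplus B(0,2\epsilon)$. For a given control sequence, it thus suffices to check a convex state constraint on $F$ with margin $2\epsilon$.

The regime $p<n-1$ arises when a few uncertain parameters drive a larger state. The spacecraft model of Lew et al. (2022) has $p=3$ and $n=6$. For Lipschitz models with these dimensions, the covering exponent is $3$, the Bronshtein–Ivanov exponent is $5/2$, and $\kappa(3,6)=2$.

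## 7. Conclusion

We determined how many outputs span the convex hull of a Lipschitz image, and showed that this number governs the worst-case sample complexity of $\epsilon$-RandUP. Our results concern fixed dimensions and small $\epsilon$, and we have not optimized the constant $C_n$. We leave open the sharp number of facets, and the sharp exponent for sets of non-integer dimension such as Hölder images.

## Appendix A. Standard results

We use three classical facts.

- **Support functions** (Schneider, 2014, Section 1.8). For compact sets $A,A'$, we have $d_H(\mathrm H(A),\mathrm H(A'))=\max_{\|u\|=1}|h_A(u)-h_{A'}(u)|$.
- **John's theorem** (John, 1948). If $S\subset\mathbb R^d$ is compact and convex with nonempty interior, there are a point $c$ and an ellipsoid $E$ centered at the origin such that $c+E\subseteq S\subseteq c+dE$.
- **Kirszbraun's theorem** (Kirszbraun, 1934). An $L$-Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^p$. By composing with a nearest-point projection, we may take the extension to have values in the closed convex hull of the original image.

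## Appendix B. Proofs

Throughout, $d=n-1$.

### B.1 Proof of Theorem 1

We set up the construction, prove three lemmas, and then conclude.

Sort the terms of an $\epsilon$-greedy sequence into $2n$ groups, according to the position and sign of a coordinate of $u_j$ with largest absolute value. Each group is again $\epsilon$-greedy, so it suffices to bound the size $K$ of one group. After a signed permutation of coordinates, $u_j$ is $(v_j,1)$ multiplied by a number in $(0,1]$, where $v_j\in\Omega:=[-1,1]^d$.

Write $z_j=(w_j,t_j)\in\mathbb R^d\times\mathbb R$, and define
$$\ell_j(v)=\langle v,w_j\rangle+t_j,\qquad\varphi(v)=h_A((v,1)).$$
The function $\varphi$ is convex and continuous. By (2),
$$\ell_j\leq\varphi,\qquad\ell_j(v_j)=\varphi(v_j),\qquad\ell_j(v_j)-\ell_i(v_j)>\epsilon\quad\text{for }i<j.\tag{3}$$

Let $\eta=\epsilon/(8n)$ and $S_i=\{v\in\Omega:\varphi(v)-\ell_i(v)\leq\eta\}$. This set is compact and convex. It contains a neighborhood of $v_i$ in $\Omega$, so it has nonempty interior. John's theorem gives
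$$c_i+E_i\subseteq S_i\subseteq c_i+dE_i.$$
Let $\|\cdot\|_i$ be the norm with unit ball $E_i$, and let $E_i^\circ$ be the polar ellipsoid. With $\gamma=\eta/(16d)$, define for $r>0$ the cell
$$W_i(r)=\big(w_i+r(c_i+\tfrac12E_i)\big)\oplus\big(\gamma E_i^\circ\cap B(0,r)\big)\subset\mathbb R^d.$$

**Lemma 1.** *For every $r>0$, the cells $W_1(r),\dots,W_K(r)$ are pairwise disjoint.*

*Proof.* Define the affine functions $a_{ij}=\eta+\ell_i-\ell_j$ and the numbers $\alpha_{ij}=a_{ij}(c_i)$. On $S_i$, we have $a_{ij}\geq\varphi-\ell_j\geq0$. Since $E_i$ is symmetric, the linear part of $a_{ij}$ is at most $\alpha_{ij}$ in absolute value on $E_i$. Hence
$$|a_{ij}(v)-\alpha_{ij}|\leq\alpha_{ij}\|v-c_i\|_i\qquad\text{for all }v\in\mathbb R^d.\tag{4}$$
Fix $i<j$. By (3) and (4), $\epsilon<a_{ji}(v_j)\leq(1+d)\alpha_{ji}=n\alpha_{ji}$. Thus
$$\alpha:=\alpha_{ij}+\alpha_{ji}>8\eta.$$
Take any $v\in c_i+\frac12E_i$ and $v'\in c_j+\frac12E_j$. By (4),
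$$\langle v-v',w_i-w_j\rangle=a_{ij}(v)+a_{ji}(v')-2\eta\geq\frac\alpha2-2\eta>\frac\alpha4.\tag{5}$$

Next, we bound $v-v'$ in both norms. Let $\tau=1+a_{ij}(v)/\eta\geq1$. The convex function $\varphi-\ell_j$ vanishes at $v_j$ and is at most $a_{ij}(v)\leq\tau\eta$ at $v$. Therefore $v_j+(v-v_j)/\tau\in S_j$. The set $S_j$ has diameter at most $2d$ for $\|\cdot\|_j$, so $\|v-v_j\|_j\leq2d\tau$ and $\|v_j-v'\|_j\leq2d$. Since $a_{ij}(v)\leq\frac32\alpha_{ij}$ by (4), we obtain
$$\eta\|v-v'\|_j\leq4d\eta+3d\alpha_{ij}.$$
The same argument gives $\eta\|v-v'\|_i\leq4d\eta+3d\alpha_{ji}$. Thus, for all $b\in\gamma E_i^\circ$ and $b'\in\gamma E_j^\circ$,
$$|\langle v-v',b-b'\rangle|\leq\gamma\big(\|v-v'\|_i+\|v-v'\|_j\big)\leq\frac{8\eta+3\alpha}{16}\leq\frac\alpha4.\tag{6}$$

By (5) and (6), $\langle v-v',(w_i+b)-(w_j+b')\rangle>0$. A common point of $W_i(r)$ and $W_j(r)$ would give $(w_i+b)-(w_j+b')=-r(v-v')$ for some such $v,v',b,b'$. The inner product would then be nonpositive, a contradiction. ∎

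Let $\sigma_{i1},\dots,\sigma_{id}>0$ be the semi-axis lengths of $E_i$. For $\sigma,t>0$, define
$$\psi(\sigma,t)=\max\big(\sigma,\min(1,t/\sigma)\big).$$

**Lemma 2.** *For every $r>0$,*
$$\sum_{i=1}^K\prod_{k=1}^d\psi(\sigma_{ik},\epsilon/r)\leq C_n\,D(A,r).$$

*Proof.* The ellipsoid $E_i^\circ$ has the same axes as $E_i$, with lengths $1/\sigma_{ik}$. The cell $W_i(r)$ is convex and symmetric about $w_i+rc_i$. Along the $k$-th axis, it extends from this center by at least
$$\max\Big(\frac{r\sigma_{ik}}2,\min\Big(r,\frac\gamma{\sigma_{ik}}\Big)\Big)\geq\frac{r\,\psi(\sigma_{ik},\epsilon/r)}{128nd}.$$
It contains the cross-polytope with these half-diagonals, so its volume is at least $c_nr^d\prod_k\psi(\sigma_{ik},\epsilon/r)$ for some $c_n>0$.

On the other hand, $c_i+\frac12E_i\subseteq\Omega$ implies $W_i(r)\subseteq B(w_i,(\sqrt d+1)r)$. The points $w_i$ are orthogonal projections of points of $A$, so they lie in $D(A,r)$ balls of radius $r$ in $\mathbb R^d$. All the cells therefore lie in a set of volume at most $D(A,r)\,\omega_d(\sqrt d+2)^dr^d$. The claim follows from Lemma 1. ∎

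Define the weights $\beta_0=2^{-q}$ and $\beta_j=2^{j-1-q}$ for $1\leq j\leq q$. They sum to one, and $\beta_0+\dots+\beta_{m-1}=\beta_m$ for $1\leq m\leq q$. Let $\epsilon_j=\epsilon^{2^{-j}}$, which is nondecreasing in $j$.

**Lemma 3.** *For every $\sigma>0$, we have $\prod_{j=0}^q\psi(\sigma,\epsilon_j)^{\beta_j}\geq\epsilon^{1/2^{q+1}}$.*

*Proof.* If $\sigma\leq\epsilon_0$, every factor is at least one. Otherwise, let $m\leq q$ be the largest index with $\epsilon_m<\sigma$. Then $\psi(\sigma,\epsilon_j)\geq1$ for $j>m$, and $\psi(\sigma,\epsilon_m)=\max(\sigma,\epsilon_m/\sigma)$.

If $m=0$, the product is at least $(\sqrt\epsilon)^{\beta_0}=\epsilon^{1/2^{q+1}}$. If $m\geq1$, we use $\psi(\sigma,\epsilon_j)\geq\sigma$ for $j<m$. The product is then at least
$$\sigma^{\beta_0+\dots+\beta_{m-1}}(\epsilon_m/\sigma)^{\beta_m}=\epsilon_m^{\beta_m}=\epsilon^{1/2^{q+1}}.\qquad∎$$

*Proof of Theorem 1.* We apply Lemma 3 to each semi-axis, then Hölder's inequality, then Lemma 2 with $r=\epsilon/\epsilon_j$:
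$$\begin{aligned}K\,\epsilon^{d/2^{q+1}}&\leq\sum_{i=1}^K\prod_{j=0}^q\Big(\prod_{k=1}^d\psi(\sigma_{ik},\epsilon_j)\Big)^{\beta_j}\\&\leq\prod_{j=0}^q\Big(\sum_{i=1}^K\prod_{k=1}^d\psi(\sigma_{ik},\epsilon_j)\Big)^{\beta_j}\leq C_n\prod_{j=0}^qD\big(A,\epsilon^{1-2^{-j}}\big)^{\beta_j}.\end{aligned}$$
The factor $j=0$ equals one because $D(A,1)=1$. Summing over the $2n$ groups bounds the length of the sequence.

In particular, there is an $\epsilon$-greedy sequence that cannot be extended. Its set of terms $F$ satisfies $0\leq h_A(u)-h_F(u)\leq\epsilon$ for every unit vector $u$, so $V(A,\epsilon)\leq|F|$. ∎

### B.2 Proof of Theorem 2

The lower bounds rest on three lemmas. We write $\kappa=\kappa(p,n)$.

**Lemma 4.** *Let $A\subset\mathbb R^n$ be compact, let $u_1,\dots,u_K$ be unit vectors, and define the gaps $G_i(y)=h_A(u_i)-\langle u_i,y\rangle$. Suppose that $G_i+G_j\geq\Delta$ on $A$ for all $i\neq j$. If $\epsilon<\Delta/4$, every polytope $P$ with $d_H(P,\mathrm H(A))\leq\epsilon$ has at least $K$ vertices.*

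*Proof.* The function $G_i+G_j$ is affine and $2$-Lipschitz, so it is at least $\Delta-2\epsilon>2\epsilon$ on $P$. For each $i$, some vertex of $P$ satisfies $G_i\leq\epsilon$. No vertex can do so for two indices. ∎

**Lemma 5.** *For every $\eta\in(0,1]$, there is a family of at least $2^{-d}\eta^{-\kappa}$ triples $(\xi_i,z_i,v_i)$, with $\xi_i\in[0,d]^p$, $z_i\in[0,1]^d\times[-d/2,0]$ and $v_i\in[0,1]^d$, such that for $i\neq j$,*
$$\|z_i-z_j\|\leq2\sqrt p\,\|\xi_i-\xi_j\|,\qquad\langle(v_i,1),z_i-z_j\rangle\geq\eta/2.$$

*Proof.* Give the coordinate $k\in\{1,\dots,d\}$ the level $l(k)=\lceil k/p\rceil$, and set $m_l=\lfloor\eta^{-2^{-l}}\rfloor$. Index the family by $I=\prod_{k=1}^d\{0,\dots,m_{l(k)}-1\}$. By (1), $|I|\geq2^{-d}\eta^{-\kappa}$. For $i=(i_1,\dots,i_d)\in I$, define
$$z_i=\eta\big(m_{l(1)}i_1,\dots,m_{l(d)}i_d,-\tfrac12\|i\|^2\big),\qquad v_i=\Big(\frac{i_1}{m_{l(1)}},\dots,\frac{i_d}{m_{l(d)}}\Big).$$
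These points lie in the stated boxes because $\eta m_l^2\leq1$. A direct computation gives
$$\langle(v_i,1),z_i-z_j\rangle=\frac\eta2\|i-j\|^2,$$
which proves the second inequality.

For $a\in\{1,\dots,p\}$, let $I_a\subseteq I$ consist of the indices supported on the coordinates $k\equiv a\pmod p$. These coordinates have levels $1,2,\dots$, one of each. Every $i\in I$ is uniquely a sum of elements $i^a\in I_a$, and $z_i=\sum_az_{i^a}$.

Traverse $I_a$ in back-and-forth order, so that each step changes one coordinate by $\pm1$ and lower levels change more slowly. The coordinate of level $l$ changes at most $m_1\cdots m_l\leq\eta^{-(1-2^{-l})}$ times. Each such step moves $z$ by at most $2\eta m_l\leq2\eta^{1-2^{-l}}$. Each level thus contributes at most $2$ to the length of the polygonal path through $\{z_i:i\in I_a\}$, and the total length is at most $2d$.

Parametrize this path by a piecewise affine $2$-Lipschitz map $\Gamma_a$ on $[0,d]$, extended by constants to $\mathbb R$. The map
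$$\Gamma(\xi^1,\dots,\xi^p)=\sum_{a=1}^p\Gamma_a(\xi^a)$$
is $2\sqrt p$-Lipschitz, and each $z_i$ equals $\Gamma(\xi_i)$ for some $\xi_i\in[0,d]^p$. ∎

**Lemma 6.** *Let $L,s>0$ and $0<\Delta\leq c_{p,n}Ls$. There are $K\geq c_{p,n}(Ls/\Delta)^\kappa$ points $x_i\in[0,s]^p$, unit vectors $u_i$, and an $L$-Lipschitz map $f:\mathbb R^p\to\mathbb R^n$ such that the balls $B_i=B(x_i,\Delta/L)$ are pairwise disjoint and*
$$\langle u_i,f(x_i)-f(x)\rangle\geq\begin{cases}0&\text{for }x\in B_i,\\ \Delta&\text{for }x\notin B_i.\end{cases}\tag{7}$$

*Proof.* By scaling, assume $L=s=1$. Apply Lemma 5 with $\eta=16d\sqrt{np}\,\Delta$, which is at most one if $c_{p,n}$ is small. Set
$$x_i=\frac{\xi_i}d,\qquad\bar z_i=\frac{z_i}{4d\sqrt p},\qquad u_i=\frac{(v_i,1)}{\|(v_i,1)\|}.$$
Since $\|(v_i,1)\|\leq\sqrt n$, we have for $i\neq j$
$$2\Delta\leq\langle u_i,\bar z_i-\bar z_j\rangle\leq\|\bar z_i-\bar z_j\|\leq\tfrac12\|x_i-x_j\|.$$
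The distance between $B_i$ and $B_j$ is therefore $\|x_i-x_j\|-2\Delta\geq\|\bar z_i-\bar z_j\|>0$. Hence the map equal to $\bar z_i$ on each $B_i$ is $1$-Lipschitz. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map $g:\mathbb R^p\to\mathrm H(\{\bar z_i\})$. Define
$$f(x)=g(x)+\sum_i\max(0,\Delta-\|x-x_i\|)\,u_i.$$
This map is $1$-Lipschitz on each $B_i$ and equals $g$ outside the interiors of these balls. Splitting any segment into finitely many pieces shows that $f$ is $1$-Lipschitz.

We have $\langle u_i,f(x_i)\rangle=\langle u_i,\bar z_i\rangle+\Delta$, and the first case of (7) is immediate. If $x\in B_j$ with $j\neq i$, then $\langle u_i,f(x)\rangle\leq\langle u_i,\bar z_j\rangle+\Delta\leq\langle u_i,\bar z_i\rangle$. If $x$ lies in no ball, then $f(x)\in\mathrm H(\{\bar z_j\})$, and again $\langle u_i,f(x)\rangle\leq\langle u_i,\bar z_i\rangle$. ∎

*Proof of Theorem 2(a).* The set $A=f(\mathcal Z)/(LR)$ has diameter at most one, and $D(A,r)\leq C_0r^{-k}$ for $r\leq1$. Note that $C_0\geq1$. Apply Theorem 1 with accuracy $\epsilon/(LR)$ and $q=\lfloor d/k\rfloor$. The resulting exponent of $LR/\epsilon$ is
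$$\frac d{2^{q+1}}+k\sum_{j=1}^q2^{j-1-q}(1-2^{-j})=k(1-2^{-q})+\frac{d-kq}{2^{q+1}}=\kappa(k,n).$$
Finally, comparing volumes for a maximal $r$-separated subset of $\mathcal Z$ gives $D(\mathcal Z,r)\leq(1+2R/r)^p\leq(3R/r)^p$. ∎

*Proof of Theorem 2(b).* We may assume $[0,s]^p\subseteq\mathcal X$. Apply Lemma 6 with $\Delta=5\epsilon$. By (7), $h_{\mathcal Y}(u_i)=\langle u_i,f(x_i)\rangle$. Every input lies outside $B_i$ or outside $B_j$, so $G_i+G_j\geq\Delta$ on $\mathcal Y$. Lemma 4 concludes. ∎

**Remark.** The map $\Gamma$ in the proof of Lemma 5 is a sum of continuous piecewise affine functions of one variable, so it is a ReLU network with one hidden layer. Its image contains the points $z_i$ and lies in their convex hull. Lemma 4 applies to it with $\Delta=\eta/(2\sqrt n)$. After rescaling, this also proves Theorem 2(b).

*Proof of Theorem 2(c).* We place shrinking copies of the grid along a parabola. For $j\geq1$, let $\theta_j=1/(100\sqrt d\,j^2)$ and $a_j=e_1/j$, where $e_1$ is the first basis vector. For $(w,t)\in\mathbb R^d\times\mathbb R$, define
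$$T_j(w,t)=\big(a_j+\theta_jw,\ \theta_j^2t-\theta_j\langle a_j,w\rangle-\tfrac12\|a_j\|^2\big).$$
Take the family of Lemma 5 with $\eta=2^{-j}$. Assign the output $T_jz_i$ to the input $e_1/j+\theta_j\xi_i/(d\sqrt p)\in[0,2]^p$, and call these pairs cluster $j$.

For $k\neq j$, the number $\rho=|1/j-1/k|$ is at least $\frac12\max(j^{-2},k^{-2})$. Hence $\sqrt d\,\theta_j$ and $\sqrt d\,\theta_k$ are at most $\rho/50$. Inputs from clusters $j$ and $k$ are thus at least $\rho/2$ apart, while their outputs are at most $C_n\rho$ apart. Within a cluster, we use Lemma 5 and the fact that $T_j$ is $3\theta_j$-Lipschitz. The assignment is therefore $C_{p,n}$-Lipschitz. Extend it to a Lipschitz map $f$ with values in the closed convex hull $Q$ of all assigned outputs.

For every $v\in\mathbb R^d$ and $k\geq1$,
$$\langle(v,1),T_k(w,t)\rangle-\tfrac12\|v\|^2=-\tfrac12\|v-a_k\|^2+\theta_k\langle v-a_k,w\rangle+\theta_k^2t.\tag{8}$$
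Fix an index $i$ of cluster $j$ and take $v=a_j+\theta_jv_i$. By Lemma 5, the value of (8) at $T_jz_i$ exceeds its value at any other output of cluster $j$ by at least $\theta_j^22^{-j-1}$. Moreover, its value at $T_jz_i$ is at least $-d\theta_j^2$.

For an output of a cluster $k\neq j$, we have $\|v-a_k\|\in[0.98\rho,1.02\rho]$, $\|w\|\leq\sqrt d$ and $t\leq0$. The value of (8) is then at most $-0.45\rho^2$. Since $d\theta_j^2\leq\rho^2/2500$, the difference is at least $\theta_j^2$ in this case.

As $\|(v,1)\|\leq2$, the gap in the unit direction of $(v,1)$ vanishes at $T_jz_i$ and is at least $\Delta_j=\theta_j^22^{-j-2}$ at every other assigned output. The sum of two such gaps from cluster $j$ is therefore at least $\Delta_j$ on $Q$. If $[0,2]^p\subseteq\mathcal X$, Lemma 4 gives
$$V(\mathcal Y,\epsilon)\geq2^{-d}2^{j\kappa}\qquad\text{whenever }\epsilon<\Delta_j/4.$$
The largest such $j$ is $(1+o(1))\log_2(1/\epsilon)$. Together with part (a), this proves the limit. Translating and rescaling the inputs, and rescaling the outputs, adapts $f$ to the given $\mathcal X$ and $L$. ∎

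### B.3 Proof of Theorem 4

We first record a standard coupon-collector estimate.

**Lemma 7.** *Consider $J$ disjoint sets, each of probability at most $\mu\in(0,1)$. If $M$ independent samples meet all of them with probability at least $1-\delta$, where $\delta\leq1/2$, then*
$$M\geq\frac{1-\mu}\mu\log\frac J{2\delta}.$$

*Proof.* Let $\mu_i$ be the probabilities of the sets, and let $N$ count the sets that are missed. Since $(1-\mu_i-\mu_j)^M\leq(1-\mu_i)^M(1-\mu_j)^M$, we have $\mathbb E[N^2]\leq\mathbb EN+(\mathbb EN)^2$. By the Cauchy–Schwarz inequality, $\delta\geq\mathbb P(N>0)\geq\mathbb EN/(1+\mathbb EN)$. Hence
$$2\delta\geq\mathbb EN\geq J(1-\mu)^M\geq Je^{-M\mu/(1-\mu)}.\qquad∎$$

We also use the following consequence of (7). If $f$ is the map of Lemma 6 with $\Delta>\epsilon$, and the points $x_i$ lie in $\mathcal X$, then $\epsilon$-RandUP succeeds only if every ball $B_i$ contains a sampled input.

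*Proof of Theorem 4(a).* Given $f$, sample uniformly from $V=V(\mathcal Y,\epsilon)$ inputs whose images attain the spanning number. The failure probability is at most $Ve^{-M/V}$, so $\lceil V\log(V/\delta)\rceil$ samples suffice. Theorem 2(a) gives the upper bound.

Conversely, $\mathcal X$ contains a cube by Assumption 3. Apply Lemma 6 in this cube with $\Delta=2\epsilon$. Under any distribution, at least $K/2$ of the balls have probability at most $2/K$. For $K\geq4$, Lemma 7 gives $M_{\rm hull}\geq\frac K4\log\frac K{4\delta}$. Since $K$ is at least a constant times $\epsilon^{-\kappa}$, the lower bound follows. ∎

*Proof of Theorem 4(b).* Fix $\theta\in(0,1)$ and write $\mu_\epsilon=\omega_p(\epsilon/L)^p/\lambda(\mathcal X)$. The $O(1)$ terms below may depend on $\theta$, but not on $\epsilon$, $\delta$, $f$ or $\mathbb P_{\mathcal X}$.

**Upper bound.** Let $\rho=(1-\theta)\epsilon/L$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\{x\in\mathcal X:B(x,\rho)\not\subseteq\mathcal X\}$. The open balls of radius $\rho/2$ around its points are disjoint and lie in $\partial\mathcal X\oplus B(0,2\rho)$. The volume of this set tends to $\lambda(\partial\mathcal X)=0$, so $|\mathcal N|=o(\rho^{-p})$.

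Choose $\mathbb P_{\mathcal X}=(1-\theta)\,\mathrm{Unif}(\mathcal X)+\theta\,\mathrm{Unif}(\mathcal N)$. For each $x\in\mathcal X$, the ball $B(x,\rho)$ lies in $\mathcal X$ or meets $\mathcal N$. Hence, for small $\epsilon$, Assumption 2 holds with $\mathcal Z=\mathcal X$ and $\Lambda=(1-\theta)^{p+1}\mu_\epsilon$. By Theorems 2(a) and 3, every $L$-Lipschitz map satisfies
$$M_{\rm hull}\leq\frac{\kappa\log(1/\epsilon)+\log(1/\delta)+O(1)}{(1-\theta)^{p+1}\mu_\epsilon}.$$

**Lower bound.** By Assumption 3, we can fix $s>0$ such that the compact set $T=\{\tau:\tau+[0,s]^p\subseteq\mathcal X\}$ has volume at least $\lambda(\mathcal X)/(1+\theta)$. Apply Lemma 6 with this $s$ and $\Delta=(1+\theta)\epsilon$.

Let $\mathbb P_{\mathcal X}$ be arbitrary, and let $\tau$ be uniform on $T$. By Fubini's theorem, for each $i$,
$$\mathbb E_\tau\,\mathbb P_{\mathcal X}(\tau+B_i)\leq\frac{\lambda(B_i)}{\lambda(T)}\leq(1+\theta)^{p+1}\mu_\epsilon.$$
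Set $\mu=(1+\theta)^{p+2}\mu_\epsilon$. By Markov's inequality, $\mathbb P_{\mathcal X}(\tau+B_i)\leq\mu$ with probability at least $\theta/(1+\theta)\geq\theta/2$. So there is a $\tau\in T$ for which at least $\theta K/2$ of the translated balls have probability at most $\mu$. For the map $f(\cdot-\tau)$, each of them must contain a sample. Lemma 7 gives
$$M_{\rm hull}\geq\frac{1-\mu}\mu\log\frac{\theta K}{4\delta}\geq(1-\mu)\,\frac{\kappa\log(1/\epsilon)+\log(1/\delta)-O(1)}{(1+\theta)^{p+2}\mu_\epsilon}.$$
Letting $\epsilon\to0$ and then $\theta\to0$ in the two bounds proves the claim. ∎

*Proof of Theorem 4(c).* For the upper bound, use the same distribution as in (b). The union of balls contains $\mathcal Y$ as soon as every center of a $(\theta\epsilon/L)$-cover of $\mathcal X$ is within $(1-\theta)\epsilon/L$ of a sample. Such a cover has $O(\epsilon^{-p})$ centers, so the union bound gives the estimate of (b) with $p$ in place of $\kappa$.

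For the lower bound, take $f(x)=(Lx,0)\in\mathbb R^n$ and $\Delta=(1+\theta)\epsilon$. Let the balls $B_i$ have radius $\Delta/L$ and centers on a grid of spacing $3\Delta/L$ in $[0,s]^p$. There are $K\geq(Ls/(3\Delta))^p$ of them, and they are disjoint. For every $\tau\in T$, success requires a sample in each ball $\tau+B_i$. The averaging argument of (b) now applies unchanged. ∎
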